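# The Online Stochastic Generalized Assignment Problem with Heavy-Tailed Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alaei, Hajiaghayi and Liaghat gave a $(1-1/\sqrt k)$-competitive algorithm for the online stochastic generalized assignment problem when no size can exceed a $1/k$ fraction of a bin's capacity. We ask what survives if sizes are unbounded, and a size $S$ in a bin of capacity $c$ satisfies only $\mathbf E[S^p]\le (c/k)^{p-1}\mathbf E[S]$. Items are independent, their order is fixed by an adversary, and both the algorithm and the offline benchmark learn a size only after placement.

For fixed $p\in(1,2]$ and $k\to\infty$, we show that their algorithm, with a suitable parameter, loses at most a $(1+o(1))(p-1)^{-1/p}k^{-(p-1)/p}$ fraction of the offline optimum. In the worst case every online algorithm loses at least $\pi/4-o(1)$ times this amount. In particular, a second moment suffices for the loss $(1+o(1))/\sqrt k$. For every fixed $p>2$ the loss is at most $(1+o(1))/\sqrt{2k}$, which is impossible at $p=2$.

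## 1 Introduction

In the generalized assignment problem (GAP), items are packed into bins of limited capacity, and the value and size of an item depend on the bin that receives it. Alaei, Hajiaghayi and Liaghat [2] introduced the following online version.

**Definition 1 (Online Stochastic GAP).** *Independent items arrive in an order fixed by an adversary. Each item has a random type with a known distribution. The type specifies a value and a size distribution for every bin. After seeing the type, the algorithm must discard the item or commit it to one bin, and only then is the size drawn. The objective is the expected total value of the items that fit.*

They proved that if sizes never exceed a $1/k$ fraction of the capacity, an online algorithm obtains a $1-1/\sqrt k$ fraction of the offline optimum. Each bin is managed by a *conservative magician*, a rule due to Alaei [1] that accepts an item when the load is below a fixed quantile of its own distribution. The analysis pictures this distribution as sand confined behind a barrier. The barrier exists because sizes are bounded.

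However, a size that is unknown in advance, such as the running time of a job, often has no useful upper bound. A typical job may be tiny while a rare one fills the machine. We therefore ask whether it is enough for sizes to be small in the sense of a moment.

**Definition 2 (Moment Assumption).** *An instance satisfies the $(p,k)$-moment assumption, where $p>1$, if for every item, type and bin, the size $S$ and the capacity $c$ satisfy $\mathbf E[S^p]\le (c/k)^{p-1}\mathbf E[S]<\infty$.*

The assumption of [2] implies this one for every $p$. For $p=2$ we require $\mathbf E[S^2]/\mathbf E[S]\le c/k$. This ratio is the usual substitute for a maximum step size in renewal theory [10]. It is finite for exponential and lognormal sizes, and for Pareto sizes of finite variance.

Guarantees for this problem that tend to one have, to our knowledge, been stated only for bounded sizes. For sizes in $\{0,1\}$, a static rule loses $O(\sqrt{\log k/k})$ [7] and Alaei's magician loses at most $1/\sqrt{k+3}$ [1]. Jiang, Ma and Zhang [8] characterized the optimal magician in that case by a differential equation. The explicit estimate $\sqrt{2/(\pi k)}+O(1/k)$ appears in [11] and [3], and Dinev and Weinberg [5] gave a simpler rule with loss $O(1/\sqrt k)$. For unrestricted sizes revealed after placement, Dean, Goemans and Vondrák [4] gave constant-factor algorithms for one bin. Yoshinaga and Kawase [12] showed that every item can be accepted with probability $1/3$, or $1/2$ if an overflowing item counts.

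Simple reductions do not close the distance between these results. For $p=2$, truncating sizes at $Lc/k$ and applying [2] bounds the loss by $\sqrt{L/k}+k/L^2$, which is at best of order $k^{-1/5}$.

### 1.1 Our Contribution

An algorithm has *loss* $\epsilon$ if its expected value is at least $1-\epsilon$ times that of the offline optimum. The offline optimum knows all types and chooses its own order, but also learns sizes after placement. Define

$$
\ell_p(k)=\begin{cases}(p-1)^{-1/p}\,k^{-(p-1)/p}&1<p\le2,\\ 1/\sqrt{2k}&p>2,\end{cases}
\qquad
\kappa_p=\frac{(p-1)\pi}{p^2\sin(\pi/p)}.
$$

The following summarizes Theorems 3 and 4.

**Theorem.** *Fix $p>1$ and let $k\to\infty$. Under the $(p,k)$-moment assumption, the algorithm of [2] with a suitable parameter has loss at most $(1+o(1))\ell_p(k)$. If $p\le2$, every online algorithm has worst-case loss at least $(\kappa_p-o(1))\ell_p(k)$, even with one bin and a known order. Here $\kappa_p\ge\kappa_2=\pi/4$, and $\kappa_p\to1$ as $p\to1$.*

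Thus the optimal loss is $\Theta(k^{-(p-1)/p})$ for $1<p\le2$, and we determine it within a factor of $4/\pi$. At $p=2$ we recover the bound of [2], including its leading constant, without boundedness. Since $\pi/4>1/\sqrt2$, the optimal constant jumps at $p=2$. So Gaussian fluctuations alone do not explain the worst case under a second moment. The case $p>2$ includes bounded sizes and lowers the leading constant of [2] from $1$ to $1/\sqrt2$.

We also show that for $p\le2$ the value $\ell_p(k)$ is asymptotically exact for the conservative magician (Proposition 1). Moreover, adaptivity now saves a polynomial factor. At $p=2$, a magician who chooses his boxes in advance loses $\Omega(k^{-1/3})$ (Proposition 2).

The formula for $\ell_p$ has a simple explanation. If each item is skipped with probability $\epsilon$, the mean load ends at distance $\epsilon k$ from the capacity $k$. While the distance is $d$, the adversary can cause an overflow in a single jump, at rate $d^{-p}$. Balancing $\int_{\epsilon k}^\infty s^{-p}ds=\epsilon$ gives $\epsilon=\ell_p(k)$ for $p\le 2$.

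The difficulty is to show that the adversary cannot do better by first spreading the load and then using short jumps, which are much more frequent. We bound the shape of the sand to show that long jumps are the most effective ones. A potential argument then handles the small amount of sand that travels alongside the threshold.

Unlike the bound of [2], our bounds are asymptotic in $k$. The best constant between $\kappa_p$ and $1$ remains open.

## 2 Preliminaries

**Model.** We rescale each bin to have capacity $k$. Item $i$ has type $t$ with probability $\lambda_{it}$. It then has value $v_{itj}\ge0$ and random size $S_{itj}\ge0$ in bin $j$. As in [4], an item that takes the load above $k$ earns nothing and closes the bin.

Call a random variable $X\ge0$ *$p$-small* if $\mathbf E[X^p]\le\mathbf E[X]<\infty$. The moment assumption says that every $S_{itj}$ is $p$-small. Mixtures of $p$-small variables are $p$-small. Throughout, we write
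$$q=\min\{p,2\},\qquad \ell=\ell_p(k),\qquad R=k\ell .$$
By the inequalities of Jensen and Hölder, a $p$-small $X$ has $\mathbf E[X]\le1$ and $\mathbf E[X^q]\le\mathbf E[X]$. Hence, for $s>0$,
$$\Pr[X\ge s]\le s^{-q}\,\mathbf E[X],\qquad \mathbf E[(X-s)^+]\le s^{1-q}\,\mathbf E[X].\tag{1}$$
We have $R=\Theta(k^{1/q})$ and $\ell=\Theta(R^{1-q})$. Since $2-q<1/q$, the quantity $k^{2-q}$ is smaller than $R$ by a power of $k$. For $p\le2$,
$$R^p=\frac{k}{p-1},\qquad\int_R^\infty s^{-p}\,ds=\ell.\tag{2}$$
Asymptotic notation refers to $k\to\infty$. It may depend on $p$ and on parameters declared fixed, but never on the instance.

**Benchmark.** Let $\mathrm{OPT}$ be the expected value of the offline optimum. Let $\mathrm{LP}$ be the value of the linear program used in [2]:
$$
\max\sum_{i,t,j}v_{itj}x_{itj}\quad\text{subject to}\quad
\sum_{i,t}\mathbf E[S_{itj}]\,x_{itj}\le k\ \ \forall j,\qquad
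\sum_jx_{itj}\le\lambda_{it}\ \ \forall i,t,\qquad x\ge0 .
$$
A policy that overflows a bin can violate the first constraint. The violation is of lower order.

**Theorem 1.** *If all sizes are $p$-small, then $\mathrm{OPT}\le(1+o(\ell))\,\mathrm{LP}$.*

*Proof.* Let $x_{itj}$ be the probability that item $i$ has type $t$ and the offline optimum commits it to bin $j$. Then $\mathrm{OPT}\le\sum v_{itj}x_{itj}$, and the second constraint holds.

Fix a bin $j$. Let $Z(r)$ be the expected total size of the items committed to it while its remaining capacity is at most $r$. Given its type, an item's size is independent of the decision to commit it. Thus $Z(k)=\sum_{i,t}\mathbf E[S_{itj}]x_{itj}$.

For the same reason, the $q$-th powers of the sizes counted in $Z(r)$ have expected sum at most $Z(r)$. So the largest of these sizes has mean at most $Z(r)^{1/q}$. All but the last of them fit in $r$ units. Hence $Z(r)\le r+Z(r)^{1/q}$, and $Z(r)=O(r)$ for $r\ge1$.

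Take $r=k/\ln k$. Items committed with at most $r$ units left contribute $O(r^{1/q})$ to the expected excess of the load over $k$. By (1), the other items contribute at most $r^{1-q}Z(k)$. Both terms are $o(R)$, so $Z(k)\le(1+o(\ell))k$. Dividing $x$ by $1+o(\ell)$ makes it feasible. ∎

## 3 The Heavy-Tailed Magician's Problem

We remove the bound on the cost of a box from the generalized magician's problem of [2].

**Definition 3 (Heavy-Tailed Magician's Problem).** *A villain fixes a sequence of boxes with independent $p$-small costs $X_i$, whose means $\mu_i$ sum to at most $k$. A magician with $k$ units of mana sees the distributions one at a time and opens or skips each box. Opening box $i$ reveals $X_i$ and spends that much mana. Once he has spent more than $k$, he can open no further box. His loss is the largest probability with which a box stays closed.*

**Definition 4 ($\gamma$-Conservative Magician [1,2]).** *Let $W_i$ be the mana spent before box $i$, and let $\theta_i=\min\{x:\Pr[W_i\le x]\ge\gamma\}$. The magician opens the box if $W_i<\theta_i$ and skips it if $W_i>\theta_i$. At equality he randomizes, so that the indicator $Y_i$ of opening has $\Pr[Y_i=1]=\gamma$. Thus $W_1=0$ and $W_{i+1}=W_i+Y_iX_i$.*

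The rule does not refer to $k$. We call it *feasible* on an instance if every $\theta_i$ is at most $k$, and its loss is then $\epsilon=1-\gamma$.

**Theorem 2 ($\gamma$-Conservative Magician).** *Fix $p>1$ and $\delta\in(0,1/4]$, and let $\epsilon=(1+4\delta)\ell$. For all sufficiently large $k$, on every instance of Definition 3, all thresholds of the $(1-\epsilon)$-conservative magician are at most $k-\delta R$.*

The proof is in Section 5. For large $k$ we have $\delta R\ge1$, so this magician also meets the requirement of [2] that a full unit remain whenever a box is opened.

All our lower bounds use one gadget. Let $\tau=1/k$. A *trap of length $L\ge1$* has size $L$ with probability
$$\sigma(L)=(\tau-\tau^p)L^{-p}=(1-o(1))\,\tau L^{-p},$$
in which case we say that it *springs*. Otherwise it has size $\tau$. Its $p$-th moment is at most $\tau$, so it is $p$-small. Its mean is at most $\tau+\tau L^{1-p}$.

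**Proposition 1.** *Fix $p\in(1,2]$ and $\delta\in(0,1)$. For large $k$ and any $0<\epsilon\le(1-\delta)\ell$, the $(1-\epsilon)$-conservative magician is infeasible on some instance.*

*Proof.* Let $n=\lfloor(k-R/\ln k)/\tau\rfloor$. Box $i\le n$ is a trap of length $L_i=k+2-\gamma\tau(i-1)$, and box $n+1$ has cost $\tau$. Since $\tau\sum_iL_i^{1-p}=O(k^{2-p}\ln k)=o(R/\ln k)$, the means sum to at most $k$.

Suppose that all thresholds are at most $k$. Let $W_i'$ be $\tau$ times the number of boxes opened before box $i$. We claim that there are numbers $w_i$, with $w_1=0$, such that almost surely:

- if no opened trap has sprung before box $i$, then $W_i=W_i'\in\{w_i,w_i+\tau\}$;
- otherwise $W_i>k$ and $W_i'\le w_i+\tau$.

Assume the claim for $i$. Then $w_i+\tau\ge\mathbf E[W_i']=\gamma\tau(i-1)$. Box $i$ is opened only in the first case, and if it springs then $W_{i+1}\ge w_i+L_i>k$. If the box is opened with positive probability at $w_i+\tau$, it is always opened at $w_i$, and we set $w_{i+1}=w_i+\tau$. Otherwise we set $w_{i+1}=w_i$. This proves the claim.

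The events that box $i$ is opened and springs are therefore disjoint. Since $L_n\le(1-\delta+o(1))R$, equation (2) gives
$$
\Pr[W_{n+1}>k]\ge\gamma\sum_{i\le n}\sigma(L_i)\ge(1-o(1))\int_{L_n}^{k}s^{-p}ds\ge\big((1-\delta)^{1-p}-o(1)\big)\ell>\epsilon .
$$
Thus $\theta_{n+1}>k$, a contradiction. ∎

Call a magician *non-adaptive* if he picks a random set of boxes before seeing any cost, and opens those boxes for as long as he can.

**Proposition 2.** *Fix $p>1$. For large $k$ there is an instance on which every non-adaptive magician has loss greater than $\frac18k^{-(p-1)/(p+1)}$.*

*Proof.* Let $L=k^{2/(p+1)}$ and $\epsilon_0=L/k=kL^{-p}$. Present $n=\lfloor(k-L/4)/\tau\rfloor$ traps of length $L$, followed by a box of cost $\tau$. The means sum to at most $k$, because $kL^{1-p}=o(L)$.

Suppose that the loss is at most $\epsilon_0/8$. With probability at least $1/2$, the chosen set omits at most $n\epsilon_0/4$ traps. Given such a set, one of its traps springs with probability $(1-o(1))\epsilon_0$. The chosen traps then cost at least $k-L/2-2\tau+L>k$. So the last box stays closed with probability at least $(1/2-o(1))\epsilon_0$, a contradiction. ∎

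## 4 The Online Algorithm

The reduction from GAP to the magician is that of [2].

**Definition 5 (Online Algorithm).**

1. *Compute an optimal solution $x$ of the linear program, and give each bin its own $\gamma$-conservative magician.*
2. *When item $i$ arrives with type $t$, route it to bin $j$ with probability $x_{itj}/\lambda_{it}$, and to no bin with the remaining probability.*
3. *Let $X_{ij}$ be the item's size in bin $j$ if it is routed there, and $0$ otherwise. Show each magician $j$ the unconditional distribution of $X_{ij}$.*
4. *Commit the item to the bin to which it was routed if that bin's magician opens his box. Otherwise discard it.*

**Theorem 3.** *Fix $p>1$. There is a choice $\gamma=1-(1+o(1))\ell_p(k)$ for which the algorithm has loss at most $(1+o(1))\ell_p(k)$ under the $(p,k)$-moment assumption.*

*Proof.* Fix $\delta$ and choose $\gamma$ as in Theorem 2. For each $j$, the variables $X_{ij}$ are independent and $p$-small, and their means sum to at most $k$. The mana spent by magician $j$ is the load of bin $j$. So he opens a box only when at least $\delta R$ units remain.

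His decision is independent of the current item's type, route and size. Hence item $i$ has type $t$ and is committed to bin $j$ with probability $\gamma x_{itj}$. By (1), it then fits with probability at least $1-(\delta R)^{-q}=1-O(1/k)$. By Theorem 1, the loss is at most $(1+4\delta+o(1))\ell$. Finally, let $\delta$ tend to zero sufficiently slowly. ∎

For the lower bound, we choose the trap lengths so that the cost of keeping capacity in reserve cancels its benefit.

**Theorem 4.** *Fix $p\in(1,2]$. There are one-bin instances, with deterministic types and a known order, that satisfy the $(p,k)$-moment assumption and on which every online algorithm has loss at least $(\kappa_p-o(1))\ell_p(k)$.*

*Proof.* Fix $0<\alpha<A$, and define
$$G(z)=\int_0^z\frac{dw}{1+w^p},\qquad s(z)=z-G(z).$$
The function $s$ is an increasing bijection of $[0,\infty)$, and $z^{-p}s'(z)=G'(z)$.

Let $n=\lfloor(k-R/\ln k)/\tau\rfloor$. For $i\le n$, define $z_i$ by $(n-i)\tau=R\,s(z_i)$. The items are as follows.

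- If $z_i\in[\alpha,A]$, item $i$ is a trap of length $Rz_i$ and has value $(1+\alpha^{-p})\tau$.
- Every other item $i\le n$ is a *filler*, with size and value $\tau$.
- Item $n+1$ is the *prize*, with size $\tau$ and value $R^p=k/(p-1)$.

There are $O(R/\tau)$ traps, so the total value is $U=(1+o(1))kp/(p-1)$. Draw all sizes in advance, and let $J$ be the total size of the traps that spring. Then $\Pr[J>0]=O(R^{1-p})=o(1)$ and $\mathbf E[J]=O(R^{2-p})=o(R)$.

*The offline optimum.* Insert the prize, then the traps, then the fillers. If $J\le k/2$, only fillers are lost, and their value is at most $J+\tau$. Otherwise the lost value is at most $U=O(J)$. Hence $U-o(R)\le\mathrm{OPT}\le U$.

*An online algorithm.* We may assume that it is deterministic. Let $K$ be the set of items $i\le n$ that it skips when $J=0$, and let $y=\tau|K|/R$. Suppose that $i\notin K$ is the only trap that springs. The load after item $i$ is then
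$$(i-1-|K\cap[1,i)|)\,\tau+Rz_i\ \ge\ (n-1)\tau+R\,(G(z_i)-y).$$
Call trap $i$ *fatal* if $G(z_i)\ge y+2/\ln k$. For a fatal trap this load exceeds $k$, and the prize is lost.

The events just considered are disjoint from one another and from $\{J=0\}$. The event for trap $i$ has probability $(1-o(1))\tau(Rz_i)^{-p}$. So the expected value that the algorithm fails to collect is at least $1-o(1)$ times
$$
\sum_{i\in K}(\text{value of }i)+\sum_{i\notin K\text{ fatal}}\tau z_i^{-p}
\ \ge\ Ry+\sum_{i\text{ fatal}}\tau z_i^{-p}.
$$
The inequality holds because a trap is worth at least $\tau+\tau z_i^{-p}$.

The last sum is $R$ times a Riemann sum of mesh $\tau/R$ for $\int z^{-p}\,ds(z)=\int dG(z)$. The integrand is bounded and monotone. Uniformly in $y$, the right side is therefore at least
$$Ry+R\big(G(A)-\max\{y,G(\alpha)\}\big)^+-o(R)\ \ge\ R\big(G(A)-G(\alpha)\big)-o(R).$$
Dividing by $U$ gives a loss of at least $\frac{p-1}{p}\big(G(A)-G(\alpha)-o(1)\big)\ell$. Now let $\alpha\to0$ and $A\to\infty$ sufficiently slowly, and use $G(\infty)=\pi/(p\sin(\pi/p))$. ∎

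With $t=1/p$ we have $\kappa_p=\pi t(1-t)/\sin(\pi t)$. This tends to $1$ as $t\to1$. It is at least $\pi/4$ because $\sin(\pi t)\le4t(1-t)$ on $[0,1]$.

## 5 Analysis of the Conservative Magician

We now prove Theorem 2. Fix $p$ and $\delta$, let $\epsilon=1-\gamma=(1+4\delta)\ell$, and take $k$ large. Following [1,2], we view the distribution of $W_i$ as one unit of sand. In round $i$, the leftmost $\gamma$ of it is selected and displaced by $X_i$, while the rest stays still. Write
$$m_i=\mathbf E[W_i],\qquad T_i(x)=\Pr[W_i>x],\qquad C_i(x)=\mathbf E[(W_i-x)^+].$$
Then $m_{i+1}-m_i=\gamma\mu_i\le1$. The thresholds are nondecreasing, because $W_{i+1}\ge W_i$.

Let $u_i=(T_i-\epsilon)^+$ and $g_i=(\epsilon-T_i)^+$. The amount of selected sand to the right of $x$ is $u_i(x)$. The function $u_i$ vanishes on $[\theta_i,\infty)$, and $g_i$ vanishes on $(-\infty,\theta_i)$. Adding the moving and the still sand gives
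$$T_{i+1}(x)-\epsilon=\mathbf E[u_i(x-X_i)]-g_i(x).\tag{3}$$
In particular, $T_{i+1}(x)\le T_i(x)+\mathbf E[u_i(x-X_i)]$.

Part 1 bounds the shape of the sand for as long as the threshold stays near the mean. Part 2 uses that bound to show that the threshold does stay near the mean.

**Part 1.** Throughout this part, $N$ is an index such that
$$\theta_r\le m_r+2R\qquad\text{for all }r<N.\tag{4}$$
Our error terms are expressed through $\rho=\epsilon^{q-1}\ln k$. It satisfies $\epsilon\le\rho=o(1)$ and $\rho R=\Theta(k^{2-q}\ln k)$.

Let $b=R/p$ if $p\le2$, and $b=R$ if $p>2$. In the first case $b^{1-q}/q=p^{p-2}(p-1)\ell$, and in the second $b^{1-q}/q=\ell$. In both cases this is at most $\epsilon$. Integrating $1-e^{-z}\le z^{q-1}$ gives $e^{-z}\le1-z+z^q/q$ for $z\ge0$. Hence
$$\mathbf E[e^{-X_i/b}]\le1-\gamma\mu_i/b\le e^{-\gamma\mu_i/b}.\tag{5}$$
The next lemma uses (5) for an exponential comparison, in the spirit of Kingman's bound for queues [9].

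**Lemma 1.** *There is $H=O(\rho R)$ such that $C_i(m_i+b)\le H$ for all $i\le N$.*

*Proof.* First let $x=m_i+3R$. In a round $r<i$, the selected sand is at distance at least $R+m_i-m_r$ from $x$, by (4). So (1) gives
$$
C_i(m_i+3R)\le\sum_{r<i}\gamma\mu_r(R+m_i-m_r)^{1-q}\le\int_R^{R+k}s^{1-q}\,ds=O(\rho R).
$$
Next let $i<N$ and $x>\theta_i$. Since $T_i\le\epsilon$ on $[x,\infty)$,
$$
C_{i+1}(x)\le C_i(x)+1\le\epsilon\,(m_i+3R-x)^++O(\rho R)\le(m_{i+1}-x)^++H\tag{6}
$$
for a suitable $H=O(\rho R)$.

Let $\Gamma(y)=be^{y/b-1}-y$. Then $\Gamma(y)\ge(-y)^+$ and $\Gamma(b)=0$. It suffices to prove by induction on $i$ that
$$C_i(x)\le\Gamma(x-m_i)+H\qquad\text{for all }x.$$
This holds for $i=1$. In the induction step, the case $x>\theta_i$ follows from (6). If $x\le\theta_i$, all the still sand lies in $[x,\infty)$. Therefore
$$
C_{i+1}(x)=\mathbf E[C_i(x-X_i)]-\epsilon\mu_i
\le\mathbf E[\Gamma(x-m_i-X_i)]-\epsilon\mu_i+H
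\le\Gamma(x-m_{i+1})+H,
$$
where the last step uses (5). ∎

Define $\Lambda(y)=\min\{1,(1-y/b)^+\}$.

**Theorem 5 (Sand).** *Under (4), for all $i\le N$ and all real $y$,*
$$T_i\big(m_i+(1+\delta)R\big)=O(\rho),\qquad T_i(m_i+y)\le\Lambda(y)+O(\sqrt\rho).$$

*Proof.* Lemma 1 and Markov's inequality give $T_i(m_i+b+s)\le H/s$ for $s>0$. Since $b\le R$, the first bound follows.

For the second bound, let $F_i=1-T_i$ and $D_i(x)=\mathbf E[(x-W_i)^+]=x-m_i+C_i(x)$. Set
$$B=b+\sqrt\rho\,R,\qquad f=\gamma-\frac{H}{\sqrt\rho\,R},\qquad\beta=\frac{B+1+H}{f}=(1+O(\sqrt\rho))\,b.$$
Then $f\le\gamma$, and for $i\le N$,
$$F_i(m_i+B)\ge f,\qquad D_i(x)\le\beta f\quad\text{for all }x\le m_i+B+1.\tag{7}$$
We prove by induction on $i$ that
$$D_i(x)\le\beta F_i(x)\qquad\text{for all }x\le m_i+B.\tag{8}$$
With $\varphi(z)=(\beta-z)\mathbf 1[z\ge0]$, this says that $\mathbf E[\varphi(x-W_i)]\ge0$. It holds for $i=1$ because $B\le\beta$. For the induction step, let $x\le m_{i+1}+B\le m_i+B+1$. We treat the moving and the still sand separately.

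For every $x'\le x$,
$$\mathbf E[Y_i\,\varphi(x'-W_i)]\ge\beta\min\{F_i(x'),\gamma\}-D_i(x')\ge0.$$
Indeed, if $F_i(x')\ge f$, the last inequality follows from (7). Otherwise $x'<m_i+B$ and $F_i(x')<\gamma$, so it follows from (8). Taking $x'=x-X_i$ and using independence, we see that the moving sand contributes a nonnegative amount to $\mathbf E[\varphi(x-W_{i+1})]$.

The still sand lies in $[\theta_i,\infty)$. Also $\gamma(x-\theta_i)\le D_i(x)\le\beta\gamma$, so $x-\theta_i\le\beta$. Its contribution is therefore nonnegative too. This proves (8).

For $0\le y\le b$ we obtain $y\le D_i(m_i+y)\le\beta F_i(m_i+y)$. Hence
$$T_i(m_i+y)\le1-y/\beta\le\Lambda(y)+O(\sqrt\rho).$$
The case $y>b$ follows by monotonicity, and the case $y<0$ is trivial. ∎

We turn this bound on the shape into a bound on the sand carried past a point by long jumps. Let $a=(1+2\delta)R$ and $\eta=\rho^{1/8}$.

**Lemma 2.** *Under (4), there are functions $\Phi_i\ge0$, for $i<N$, with the following properties.*

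1. *$\Phi_i(z)=0$ for $z<m_{i+1}+a$.*
2. *For $z\ge m_{i+1}+a$, we have $\mathbf E\big[u_i(z-X_i)\,\mathbf 1[X_i\ge\eta(z-m_i)]\big]\le\Phi_i(z)$.*
3. *$\sum_{i<N}\Phi_i(z)\le(1+o(1))\ell$, uniformly in $z$.*

*Proof.* Let $\omega(d)=d^{-p}$ if $p\le2$, and $\omega(d)=(d-R)^{-p}$ if $p>2$. We claim that
$$\Lambda(d-L)\le L^p\,\omega(d)\qquad\text{for }d\ge a,\ L\ge0.\tag{9}$$
For $p>2$, the left side is at most $1$ and vanishes unless $L>d-R$. For $p\le2$, the claim is clear when $L\ge d$. When $L<d$, put $y=d-L$. Bernoulli's inequality gives $(L/d)^p=(1-y/d)^p\ge1-py/d\ge1-y/b$, which proves (9).

Put $d=z-m_i$. By Theorem 5, (9) and (1), the expectation in property 2 is at most
$$\mu_i\,\omega(d)+O(\sqrt\rho)\,\mu_i(\eta d)^{-q}\le\mu_i\,\bar\omega(d),\qquad \bar\omega(d)=\omega(d)+c\rho^{1/4}d^{-q},$$
for a constant $c$. Define $\Phi_i(z)=\mu_i\bar\omega(z-m_i)\mathbf 1[z\ge m_{i+1}+a]$.

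Since $\bar\omega$ is decreasing, a nonzero $\Phi_i(z)$ is at most $\gamma^{-1}\int_{z-m_{i+1}}^{z-m_i}\bar\omega$. So the sum in property 3 is at most $\gamma^{-1}\int_a^\infty\bar\omega$. The integral of $\omega$ is at most $\ell$ by (2) if $p\le2$, and it is $O(R^{1-p})=o(\ell)$ if $p>2$. The other term of $\bar\omega$ integrates to $o(\ell)$. ∎

**Part 2.** Sand can now jump over any barrier, but we show that the threshold cannot. Lemma 2 accounts for long jumps. To account for short ones, we integrate $T_i-\epsilon$ over a window. The right end of the window is fixed, and its left end is smoothed and travels with the mean.

**Theorem 6 (Barrier).** *For all sufficiently large $k$, we have $\theta_i\le m_i+(1+3\delta)R$ for every $i$.*

*Proof.* Suppose not, and let $N$ be the first index at which the bound fails. Then (4) holds. Let $h=R\,\epsilon^{(3-q)/2}$. From $R^{1-q}=\Theta(\epsilon)$ and $\epsilon R=\Omega(1)$ we get
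$$h=o(R),\qquad\rho\,(h+1)=o(\epsilon R),\qquad\rho\,h^{1-q}=o(\epsilon).\tag{10}$$
Here we used that $\rho h/(\epsilon R)=\epsilon^{(q-1)/2}\ln k$ and $\rho h^{1-q}/\epsilon=\Theta(\epsilon^{(q-1)^2/2}\ln k)$.

Let $\chi(y)=\min\{1,(y-a)^+/h\}$ and $x^*=m_N+a+\delta R$, and define
$$Q_i=\int_{-\infty}^{x^*}\chi(z-m_i)\,\big(T_i(z)-\epsilon\big)\,dz.$$
Since $x^*<\theta_N$, we have $Q_N\ge0$.

Let $M$ be the last index up to $N$ with $\theta_M\le m_M+a+h+1$. It exists because $\theta_1=0$, and $M<N$ because $h+1<\delta R$. We bound $Q_M$ and the later increments, and conclude that $Q_N<0$.

*The value of $Q_M$.* Put $z_0=m_M+a+h+1$ and $z_1=z_0+3\eta R$. Then $z_1-(m_M+a)=o(R)$, so $z_1<x^*$. On $[m_M+a,z_0]$ the integrand is at most $O(\rho)$, by Theorem 5. On $[z_0,z_1]$ it is nonpositive, because $\theta_M\le z_0$.

Now let $z\ge z_1$ and $r<M$, and put $d=z-m_r$. If $u_r(z-X_r)>0$, then
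$$X_r>z-\theta_r\ge\max\{3\eta R,\ d-2R\}\ge\eta d.$$
The middle inequality uses $\theta_r\le\theta_M\le z_0$ and (4). The last follows by considering $d\le3R$ and $d>3R$ separately. So (3) and Lemma 2 give $T_M(z)\le\sum_{r<M}\Phi_r(z)$. Combining the three ranges and using (10),
$$Q_M\le\int_{m_M+a}^{x^*}\Big(\sum_{r<M}\Phi_r(z)-\epsilon\Big)dz+o(\epsilon R).\tag{11}$$

*The increments.* Let $M\le i<N$. By (3),
$$Q_{i+1}-Q_i=I(u_i)+\int_{-\infty}^{x^*}g_i(z)\,\big[\chi(z-m_i)-\chi(z-m_{i+1})\big]\,dz,$$
where $I$ is the linear functional
$$I(u)=\int_{-\infty}^{x^*}\Big(\chi(z-m_{i+1})\,\mathbf E[u(z-X_i)]-\chi(z-m_i)\,u(z)\Big)dz.$$
For $i>M$ the integral involving $g_i$ vanishes. Indeed, $g_i(z)>0$ implies $z\ge\theta_i>m_{i+1}+a+h$, and there both values of $\chi$ equal $1$. For $i=M$ that integral is at most $\epsilon(m_{M+1}-m_M)\le\epsilon$.

Split $u_i=u'+u''$, where $u'$ is the restriction of $u_i$ to $(-\infty,\ m_i+(1+\delta)R]$.

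In $I(u')$, the subtracted term is zero. The first term is nonzero only for $z\ge m_{i+1}+a$. There, $u'(z-X_i)>0$ requires $X_i\ge z-m_i-(1+\delta)R\ge\eta(z-m_i)$. By Lemma 2,
$$I(u')\le\int_{m_M+a}^{x^*}\Phi_i(z)\,dz.\tag{12}$$

For $I(u'')$, note that $0\le u''\le O(\rho)$ by Theorem 5. Let $\xi=X_i-\gamma\mu_i$. Substitute $w=z-X_i$ in the first term, and enlarge the range of integration from $w\le x^*-X_i$ to $w\le x^*$. This gives
$$
I(u'')\le\int_{-\infty}^{x^*}u''(w)\,\big(\mathbf E[\chi(w-m_i+\xi)]-\chi(w-m_i)\big)\,dw
\le O(\rho)\,\big\|\mathbf E[\chi(\cdot+\xi)]-\chi\big\|_1 .
$$
Since $\chi'=h^{-1}\mathbf 1_{[a,a+h]}$ almost everywhere, we have $\|\chi'\|_1=1$ and, for every real $s$,
$$\|\chi(\cdot+s)-\chi-s\chi'\|_1\le\int_0^{|s|}2\min\{1,t/h\}\,dt\le2|s|^qh^{1-q}.$$
Moreover $\mathbf E[\xi]=\epsilon\mu_i$ and $\mathbf E|\xi|^q\le\mathbf E[X_i^q]+\mu_i^q\le2\mu_i$. By (10),
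$$I(u'')\le O(\rho)\,(\epsilon+4h^{1-q})\,\mu_i=o(\epsilon)\,\mu_i.\tag{13}$$

*Summing.* Let $\Delta=x^*-(m_M+a)=m_N-m_M+\delta R$. Both $R$ and $\sum_{M\le i<N}\mu_i$ are $O(\Delta)$. Adding the bounds on the increments to (11), and applying property 3 of Lemma 2, we get
$$
Q_N\le\int_{m_M+a}^{x^*}\Big(\sum_{i<N}\Phi_i(z)-\epsilon\Big)dz+o(\epsilon\Delta)
\le\big(-4\delta+o(1)\big)\,\ell\,\Delta<0 .
$$
This contradicts $Q_N\ge0$. ∎

Finally, $m_i\le\gamma k=k-(1+4\delta)R$ for every $i$. Theorem 6 therefore gives $\theta_i\le k-\delta R$, which proves Theorem 2.

## References

1. S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. In *FOCS*, 2011.
2. S. Alaei, M. Hajiaghayi, and V. Liaghat. The online stochastic generalized assignment problem. In *APPROX*, 2013.
3. M. R. Aminian, R. Niazadeh, and P. Nuti. Stationary online contention resolution schemes: Theory and applications to Bayesian online resource allocation. arXiv:2603.21532, 2026.
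4. B. C. Dean, M. X. Goemans, and J. Vondrák. Approximating the stochastic knapsack problem: The benefit of adaptivity. In *FOCS*, 2004.
5. A. Dinev and S. M. Weinberg. Simple and optimal online contention resolution schemes for $k$-uniform matroids. arXiv:2309.10078, 2023.
6. L. E. Dubins and L. J. Savage. A Tchebycheff-like inequality for stochastic processes. *Proc. Natl. Acad. Sci. USA*, 1965. (The traps of Proposition 1, each aimed just past a fixed target, resemble the extremal gambles for this inequality.)
7. M. Hajiaghayi, R. Kleinberg, and T. Sandholm. Automated online mechanism design and prophet inequalities. In *AAAI*, 2007.
8. J. Jiang, W. Ma, and J. Zhang. Tight guarantees for multi-unit prophet inequalities and online stochastic knapsack. In *SODA*, 2022.
9. J. F. C. Kingman. A martingale inequality in the theory of queues. *Proc. Cambridge Philos. Soc.*, 1964.
10. G. Lorden. On excess over the boundary. *Ann. Math. Statist.*, 1970.
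11. X. Wang, V.-A. Truong, and D. Bank. Online advance admission scheduling for services with customer preferences. Preprint, 2018.
12. T. Yoshinaga and Y. Kawase. Size-stochastic knapsack online contention resolution schemes. arXiv:2305.08622, 2023.
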